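\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Model-Based Extended State Observers with Redundant Sensors
and Unequal Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-step convergence theorem for the general model-based extended
state observer (GMB-ESO) is extended from single-input single-output plants
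to all observable linear time-invariant discrete-time plants with $p$
noise-free outputs and $q$ disturbances. The observer keeps its form and its
order. A constant gain is called exact if, after finitely many steps, it
returns each disturbance with a fixed delay of its own. First, a necessary
and sufficient condition for the existence of an exact gain is given for
arbitrary $p$, $q$ and delays, together with a construction of the gain.
Then, the condition is reduced to 1) rank tests when the prescribed delays
differ by at most two steps; and 2) linear equations when $p\le q+1$. For
rational data, both cases are decidable in polynomial time. Finally, both
limits are shown to be sharp: with $p=q+2$ and delays that differ by three
steps, existence is complete for the existential theory of the reals, and
hence NP-hard, even for plants with no invariant zeros.
\end{abstract}

\section{Introduction}
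Feedback design must cope with whatever the plant model leaves out. Active
disturbance rejection control collects these effects in a total disturbance,
appends it to the state, and estimates it with an extended state observer
(ESO) \cite{han}. The unknown input observer (UIO) takes another route. It
removes the disturbance from the error dynamics and, if a delay is accepted,
can recover an arbitrary disturbance without error
\cite{sain,sundaram,ansari}. An ESO is only a Luenberger observer built on a
constant disturbance model, so it is not obvious that it can do the same.

Chen, Gao, Hu and Shao \cite[Theorem~1]{chen2022} showed that it can. For a
single-input single-output (SISO) plant of order $n$, their general
model-based ESO (GMB-ESO) gives $\hat f(k)=f(k-n-1)$ if and only if the plant
is observable, it has no invariant zeros, and the observer is deadbeat. Chen,
Gao and Lin \cite{chen2025} went on to square plants whose vector relative
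degree sums to $n$. They obtain exact reconstruction when the disturbance
gain matrix is diagonal and the deadbeat gain decouples the observer, and they
treat other gain matrices by delaying and recombining the estimates outside
the observer. Redundant sensors are set aside there. As an example below
shows, however, a redundant sensor can be what makes an exact gain possible.

After transposition, the multivariable question becomes one of row-by-row
decoupling by static feedback, known as Morgan's problem, with the further
demand that all eigenvalues, including the hidden ones, be zero. Decoupling of
square systems was settled in \cite{falb}. For nonsquare systems, the closest
works are those on two outputs \cite{dlm}, essential orders \cite{commault},
the attainable structure at infinity \cite{loiseau}, decoupling with stability
\cite{ruiz}, and general solvability conditions in terms of lists of integers
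\cite{kucera}. From this literature we take the ring of proper rational
functions as a tool, and the idea that spare chains of states can serve as a
compensator. Hardness is known for static output feedback, both for pole
placement \cite{fu} and for stabilization \cite{lofberg,ahmadi,liu}. The
reduction below does not use those results.

This paper answers three questions for observable plants with $p$ noise-free
outputs and $q$ disturbances: 1) when does GMB-ESO, with a constant gain and
no added states, reconstruct the disturbances with prescribed delays
(Theorem~\ref{thm:main}); 2) when can this be decided by linear algebra
(Theorems~\ref{thm:close} and~\ref{thm:one}); and 3) where does the problem
become hard (Theorem~\ref{thm:hard}). For rational data, existence is
decidable in polynomial time if $p\le q+1$ or if the delays differ by at most
two. It is complete for the existential theory of the reals as soon as both
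bounds are raised by one. To our knowledge, this boundary has not been
identified before.

The rest of the paper is arranged as follows. Section~\ref{sec:eso} describes
the observer and parametrizes its gains. The existence conditions and an
example are given in Section~\ref{sec:exact}. Section~\ref{sec:hard} treats
two redundant sensors, and Section~\ref{sec:end} concludes.

\section{GMB-ESO for Multivariable Plants}
\label{sec:eso}
Let the plant be
\begin{equation}\label{eq:plant}
\begin{cases}
x(k+1)=A_0x(k)+B_0u(k)+E_0f(k)\\
y(k)=C_0x(k)
\end{cases}
\end{equation}
with state $x\in\R^n$, known input $u$, output $y\in\R^p$, and arbitrary
unknown disturbance $f\in\R^q$. The number of redundant sensors is $s=p-q$.
The GMB-ESO of \cite{chen2022} is
\begin{equation}\label{eq:eso}
\hat X(k+1)=A\hat X(k)+Bu(k)+L\big(y(k)-C\hat X(k)\big),
\end{equation}
where $C=[C_0,0]$ and
\[
\hat X=\begin{bmatrix}\hat x\\ \hat f\end{bmatrix},\
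A=\begin{bmatrix}A_0&E_0\\0&I_q\end{bmatrix},\
B=\begin{bmatrix}B_0\\0\end{bmatrix},\
L=\begin{bmatrix}L_1\\L_2\end{bmatrix}.
\]
The real gain $L$ is called \emph{exact with delays} $d=(d_1,\dots,d_q)$ if
there is a $k_0$ such that
\begin{equation}\label{eq:exact}
\hat f_i(k)=f_i(k-d_i),\quad i=1,\dots,q,\quad k\ge k_0,
\end{equation}
for all initial states and all $u$ and $f$. With $e=x-\hat x$ and
$F=A_0-L_1C_0$, we have
\begin{equation}\label{eq:err}
\begin{cases}
e(k+1)=Fe(k)+E_0\big(f(k)-\hat f(k)\big)\\
\hat f(k+1)=\hat f(k)+L_2C_0e(k).
\end{cases}
\end{equation}
In the coordinates $(e,-\hat f)$, the state matrix of \eqref{eq:err} is
$A-LC$. Let $T_L(z)$ be its transfer matrix from $f$ to $\hat f$. Since $f$
needs at least two steps to reach $\hat f$, we take $d_i\ge2$ throughout and
write $r_i=d_i-1$.

\begin{assumption}\label{as:obs}
The pair $(A_0,C_0)$ is observable.
\end{assumption}

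Assumption~\ref{as:obs} is in force from now on. The unobservable part of $e$
never affects $\hat f$, so the results apply to any other plant through its
observable quotient.

\begin{lemma}\label{lem:nil}
An exact gain with delays $d$ exists if and only if some gain gives
$T_L=\diag(z^{-d_i})$ with $A-LC$ nilpotent.
\end{lemma}

\begin{IEEEproof}
Sufficiency follows by superposition. Conversely, let $L$ be exact. Impulses
applied from rest at time $k_0$ show that $T_L=\diag(z^{-d_i})$. Let $\cN$ be
the unobservable subspace of \eqref{eq:err} with output $\hat f$. Taking $f=0$
in \eqref{eq:exact} shows that $A-LC$ is nilpotent modulo $\cN$.

We have $\cN=\cN_0\times\{0\}$ with $F\cN_0\subseteq\cN_0$. The pair $(F,C_0)$
is observable, and so is its restriction to $\cN_0$. Hence some $L'$ with
range in $\cN_0$ makes $F-L'C_0$ nilpotent on $\cN_0$. Replacing $L_1$ by
$L_1+L'$ keeps $\cN$ invariant and leaves the system modulo $\cN$ unchanged.
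Thus $T_L$ is unchanged and $A-LC$ becomes nilpotent.
\end{IEEEproof}

The following notation is used. We write $t=1/z$, and $\ve_j$ is a unit
vector. The degree of a rational function of $z$ is the degree of its
numerator minus that of its denominator, and the degree of a vector is the
largest degree of its entries. The real proper rational functions form a
principal ideal domain $\cO$. A square matrix is \emph{biproper} if it is
invertible over $\cO$. A square polynomial matrix is \emph{unimodular} if its
determinant is a nonzero constant. Empty determinants equal one. Put
\begin{gather*}
Q=C_0(zI-A_0)^{-1},\quad G=[G_1,\dots,G_q]=QE_0,\\
\cM=Q\,\R[z]^n+\R[z]^p,\quad
\Sigma=\begin{bmatrix}zI-A_0&-E_0\\C_0&0\end{bmatrix}.
\end{gather*}
Clearly $z\cM\subseteq\cM$. Since $zQ=C_0+QA_0$, each element of $\cM$ is a
polynomial vector plus $Q\xi$ with a constant $\xi\in\R^n$.

Suppose that $\rank G=q$. The left null space of $\Sigma$ then has dimension
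$s$. Let the rows of $[\Xi,K]$, where $K$ is $s\times p$, be a minimal
polynomial basis of it \cite{forney}. This means that $[\Xi,K]$ has full row
rank at every $z\in\mathbb C$ and that the leading coefficient vectors of its
rows are independent. The row degrees $\kappa_1,\dots,\kappa_s$ are the left
minimal indices of $\Sigma$. Put $\bar K=\diag(z^{-\kappa_j})K$.

\begin{lemma}\label{lem:par}
If $\rank G=q$, then the following hold.
\begin{enumerate}
\item $\bar K\cO^p=\cO^s$ and $\ker\bar K=G\,\R(z)^q$.
\item $K\cM=\R[z]^s$.
\item There is a nonzero polynomial $\zeta$, whose roots are the invariant
zeros, such that every rational $p\times s$ matrix $W$ satisfies
\begin{equation}\label{eq:zeta}
\det(zI-A_0)\det[G,W]=\zeta\det(KW).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
From $[\Xi,K]\Sigma=0$ we get $\Xi=-KQ$ and $KG=0$. Each row of $\Xi$
therefore has lower degree than the same row of $K$. Hence $\bar K$ is proper
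and $\bar K(\infty)$ has rank $s$, which gives 1).

Since $[\Xi,K]$ has full row rank everywhere, it forms the last $s$ rows of a
unimodular matrix $U_0$. Together with $K(Q\xi+\pi)=-\Xi\xi+K\pi$, this gives
2). Finally,
\[
U_0\begin{bmatrix}zI-A_0&-E_0&0\\C_0&0&W\end{bmatrix}
=\begin{bmatrix}\Sigma_1&*\\0&KW\end{bmatrix},
\]
where the square matrix $\Sigma_1$ loses rank exactly where $\Sigma$ does.
Taking determinants gives 3) with $\zeta=\det\Sigma_1/\det U_0$.
\end{IEEEproof}

Next, let $a_i(z)$ be monic real polynomials of degrees $d_i$ with
$a_i(1)\ne0$, and put
\begin{equation}\label{eq:phi}
\phi_i=\frac{a_i(z)-a_i(1)}{a_i(1)(z-1)},\qquad \Phi=\diag(\phi_i).
\end{equation}
Each $\phi_i$ is a polynomial of degree $r_i$. Pure delays correspond to
$a_i=z^{d_i}$.

\begin{lemma}\label{lem:gain}
The gains with $T_L=\diag\big(a_i(1)/a_i(z)\big)$ are precisely
\begin{equation}\label{eq:gain}
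L_1=ZR_\infty^{-1},\qquad L_2=[I_q,0]R_\infty^{-1},
\end{equation}
where $R_\infty$ and $Z$ are constant matrices such that
$R=[R_1,R_2]=R_\infty+QZ$ is biproper and
\begin{equation}\label{eq:star}
G\Phi=R_1+R_2\Theta
\end{equation}
for some rational $s\times q$ matrix $\Theta$. For such a gain, $\rank G=q$
and there is a constant $c\neq0$ with
\begin{equation}\label{eq:char}
\det(zI-A+LC)=c\,\zeta\det(KR_2)\prod_{i=1}^q a_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $P=I+QL_1$. Since $PC_0=Q(zI-F)$,
\[
H\triangleq L_2C_0(zI-F)^{-1}E_0=L_2P^{-1}G .
\]
By \eqref{eq:err}, $T_L=((z-1)I+H)^{-1}H$. Thus $T_L$ has the required value
if and only if $H=\Phi^{-1}$.

In that case $G$ and $L_2$ have rank $q$. Choose an invertible $R_\infty$ with
$L_2R_\infty=[I_q,0]$ and put $R=PR_\infty$. Then $R$ is biproper,
\eqref{eq:gain} holds, and $H=\Phi^{-1}$ reads
\begin{equation}\label{eq:left}
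[I_q,0]R^{-1}G=\Phi^{-1},
\end{equation}
which is equivalent to \eqref{eq:star}. Conversely, \eqref{eq:gain} gives
$P=RR_\infty^{-1}$, so \eqref{eq:left} gives $H=\Phi^{-1}$.

By Schur complements,
\begin{align*}
\det(zI-A+LC)&=\det(zI-F)\det\big((z-1)I+H\big)\\
&=\det(zI-A_0)\det P\prod_i\frac{a_i}{a_i(1)\phi_i}.
\end{align*}
Moreover, $\det P\det R_\infty=\det[G\Phi,R_2]$ by \eqref{eq:star}. Now
\eqref{eq:char} follows from \eqref{eq:zeta}.
\end{IEEEproof}

\section{The Conditions for an Exact GMB-ESO}
\label{sec:exact}
In this section, the limits that GMB-ESO shares with UIO are recalled first.
The general theorem follows, and then its explicit forms and an example.

\subsection{Limits Shared with UIO}
Define the relative degree and the inherent delay of the $i$th disturbance by
\begin{align*}
\nu_i&=-\deg G_i,\\
\rho_i&=\sup\{\deg h_i:\ h\in\R(z)^q,\ Gh\in\cO^p\}.
\end{align*}
The $\rho_i$ are the duals of the essential orders of \cite{commault}. If
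$\rank G=q$, then $1\le\nu_i\le\rho_i\le n$. Indeed, $z^{\nu_i}G_i$ is proper.
Also, a nonzero $q\times q$ minor of $G$ is a polynomial divided by
$\det(zI-A_0)$, so Cramer's rule gives $\deg h\le n$ whenever $Gh$ is proper.

In the time domain, $\rho_i$ is the longest time for which a nonzero value of
$f_i$ can remain invisible in $y$, starting from rest. Hence no estimator that
uses outputs up to time $k-1$ can achieve \eqref{eq:exact} with
$d_i\le\rho_i$. Likewise, a nonzero invariant zero produces a disturbance that
never terminates and is invisible in $y$. These two limits apply to UIO as
well.

GMB-ESO faces a third one, because it must keep the early traces of each
disturbance in its own state until the estimate is due. To measure these
traces, put
\begin{equation}\label{eq:lattice}
\Lambda=\cO^p+G\diag(z^{r_i})\cO^q,\qquad \cT=\Lambda/\cO^p .
\end{equation}
The class $[v]$ of $v$ is identified with the terms of positive degree in the
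expansion of $v$ at infinity. Multiplication by $t$ is a nilpotent linear map
on $\cT$, and $\cT$ is spanned by the vectors $t^kg_i$, $k\ge0$, where
\[
g_i=[z^{r_i}G_i]=\sum_{l=1}^{r_i-1}z^{r_i-l}C_0A_0^{l-1}E_0\ve_i .
\]
Thus $\delta_k=\dim t^k\cT$ is the rank of a matrix of Markov parameters. We
write $\delta=\delta_0$, and note that
\begin{equation}\label{eq:ker}
\delta-\delta_k=\dim(\cT/t^k\cT)=\dim\ker(t^k|_{\cT}).
\end{equation}

\subsection{Finite-Step Convergence}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:obs}, observer \eqref{eq:eso} has an exact gain with
delays $d$ if and only if
\begin{itemize}
\item[(a)] $\rank\Sigma(z)=n+q$ for every complex $z\ne0$;
\item[(b)] $d_i\ge\rho_i+1$ for every $i$; and
\item[(c)] there are integers $\sigma_j\ge0$ and vectors
$v_j\in\Lambda\cap z^{\sigma_j}\cM$, $j=1,\dots,s$, such that the classes
$t^k[v_j]$, $0\le k<\sigma_j$, form a basis of $\cT$, and
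$\Omega=\bar K[v_1,\dots,v_s]$ has a nonzero constant determinant.
\end{itemize}
In this case $\sum_id_i\le n+q$, and an exact gain is given by \eqref{eq:R}
and \eqref{eq:gain} with $a_i=z^{d_i}$.
\end{theorem}

\begin{IEEEproof}
Since $\phi_i/z^{r_i}$ is a unit of $\cO$, we have $\Lambda=\cO^p+G\Phi\cO^q$.
If $\rank G=q$, Lemma~\ref{lem:par} gives $\bar K\Lambda=\cO^s$.

\emph{Necessity.} Take the gain of Lemma~\ref{lem:nil}, and take $R$ and
$\Theta$ from Lemma~\ref{lem:gain} with $a_i=z^{d_i}$. The left side of
\eqref{eq:char} is $z^{n+q}$, and $KR_2$ is polynomial. Hence $\zeta$ and
$\det(KR_2)$ are monomials. This proves (a) and $\sum_id_i\le n+q$. If $Gh$ is
proper, then $\Phi^{-1}h$ is proper by \eqref{eq:left}, which proves (b).

Put $\Gamma=\cO^s+\Theta\cO^q$. From $\cO^p=R_1\cO^q\oplus R_2\cO^s$ and
\eqref{eq:star},
\begin{equation}\label{eq:split}
\Lambda=R_1\cO^q\oplus R_2\Gamma=G\Phi\cO^q+R_2\Gamma .
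\end{equation}
The $\cO$-module $\Gamma$ is free of rank $s$. Clear the denominators of a
basis matrix of $\Gamma$ and bring the result to row-reduced form by
unimodular row operations \cite[Sec.~6.3]{kailath}. A nonsingular row-reduced
matrix is a diagonal matrix of powers of $z$ times a biproper matrix.
Therefore,
\[
\Gamma=U\diag(z^{\sigma_j})\cO^s
\]
for a unimodular $U=[U_1,\dots,U_s]$ and integers $\sigma_j$. As
$\cO^s\subseteq\Gamma$, the matrix $\diag(z^{-\sigma_j})U^{-1}$ is proper. The
rows of $U^{-1}$ are nonzero polynomials, so $\sigma_j\ge0$. Put
$v_j=z^{\sigma_j}R_2U_j$, which lies in $\Lambda\cap z^{\sigma_j}\cM$.

By \eqref{eq:split}, $R_2$ induces an isomorphism from $\Gamma/\cO^s$ onto
$\cT$. Each class in $\Gamma/\cO^s$ has exactly one representative in
$\Gamma\cap z\R[z]^s$. Since $U$ is unimodular, this space has the basis
$z^kU_j$, $1\le k\le\sigma_j$. This is the basis property in (c).

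Applying $\bar K$ to the last expression in \eqref{eq:split} gives
$\cO^s=\Omega\cO^s$, so $\det\Omega$ has degree zero. It is also a constant
times a power of $z$, because $\det(KR_2)$ is a monomial. Thus $\det\Omega$ is
a nonzero constant.

\emph{Sufficiency.} For later use, we allow any $a_i$ as in \eqref{eq:phi}. By
(a), $\rank G=q$ and $\zeta$ is a monomial. Let $V=[v_1,\dots,v_s]$. The
matrix $\Omega$ is proper, and hence biproper by (c).

We claim that
\begin{equation}\label{eq:basis}
\Lambda=[G\Phi,V]\,\cO^p .
\end{equation}
For $v\in\Lambda$, the vector $v'=v-V\Omega^{-1}\bar Kv$ lies in
$\Lambda\cap\ker\bar K$. Write $v'=o+G\Phi o'$ with $o$ and $o'$ proper. Then
$\bar Ko=0$, so $o=Gh$ for some rational $h$, and (b) gives $h\in\Phi\cO^q$.
Hence $v'\in G\Phi\cO^q$, which proves \eqref{eq:basis}.

Since $\cO^p\subseteq\Lambda$, the matrix $[G\Phi,V]$ has a proper inverse.
The Smith form of this inverse over $\cO$ shows that
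\[
\deg\det[G\Phi,V]=\dim(\Lambda/\cO^p)=\textstyle\sum_j\sigma_j .
\]
Put $W=[w_1,\dots,w_s]=V\diag(z^{-\sigma_j})$. Its columns lie in
$\cM\cap\Lambda$, and $\det[G\Phi,W]$ has degree zero.

The classes $[z^kw_j]$, $1\le k\le\sigma_j$, form a basis of $\cT$. Expand the
classes of the columns of $G\Phi$ and $W$ in this basis. This yields
polynomial matrices $\Psi_1$ and $\Psi_2$, both zero at $z=0$, such that
\begin{equation}\label{eq:R}
R=[R_1,R_2]=[\,G\Phi-W\Psi_1,\ W(I-\Psi_2)\,]
\end{equation}
is proper. Its columns lie in $\cM$, so $R=R_\infty+QZ$ with constant
$R_\infty$ and $Z$. Furthermore,
\[
\det R=\det[G\Phi,W]\det(I-\Psi_2).
\]
The left side is proper, so the polynomial $\det(I-\Psi_2)$ is constant. Its
value at $z=0$ is one. Hence $R$ is biproper, and \eqref{eq:star} holds with
$\Theta=(I-\Psi_2)^{-1}\Psi_1$.

Finally, $\det(KR_2)=\det(KW)$ is a monomial by (c). By Lemma~\ref{lem:gain},
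the gain \eqref{eq:gain} gives $T_L=\diag(a_i(1)/a_i)$ and
\begin{equation}\label{eq:final}
\det(zI-A+LC)=z^{\,n+q-\sum_id_i}\prod_ia_i(z).
\end{equation}
For $a_i=z^{d_i}$, the matrix $A-LC$ is nilpotent and the gain is exact.
\end{IEEEproof}

\begin{remark}\label{rem:square}
If $p=q$ and (a) holds, then (c) says that $G\diag(z^{r_i})$ is proper, and
(b) says that its inverse is proper. Equivalently, $d_i=\nu_i+1$ and the
vectors $C_0A_0^{\nu_i-1}E_0\ve_i$ are independent, which is the transpose of
the test in \cite{falb}. For $p=q=1$ and $d_1=n+1$, this means $\nu_1=n$,
i.e., no invariant zeros, and \eqref{eq:char} puts all eigenvalues at the
origin. Thus Theorem~\ref{thm:main} contains \cite[Theorem~1]{chen2022}.
\end{remark}

\subsection{Delays That Are Close to Each Other}
Condition (c) can be replaced by explicit inequalities, for any number of
sensors, provided that
\begin{equation}\label{eq:spread}
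d_i-d_j\le\nu_i+1\quad\text{for all } i,j .
\end{equation}
Since $\nu_i\ge1$, this holds for every plant if the delays differ by at most
two. We need the following lemma. Without the restriction \eqref{eq:allowed},
it is the nilpotent case of Rosenbrock's control structure theorem
\cite{rosenbrock}. Its induction is the one commonly used for the Schur--Horn
theorem.

\begin{lemma}\label{lem:chain}
Let $t$ be nilpotent of index $\lambda\ge1$ on $\cT$. Put $\ell_i=\lambda$ if
$t^{\lambda-1}g_i\ne0$, and $\ell_i=\lambda-1$ otherwise. Let the integers
$\sigma_j\ge0$ have sum $\delta$ and satisfy
\begin{equation}\label{eq:dom}
\delta-\delta_k\le\textstyle\sum_j\min(\sigma_j,k)\quad\text{for all }k\ge1 .
\end{equation}
Then there are vectors
\begin{equation}\label{eq:allowed}
\psi_j\in\spn\{t^lg_i:\ 1\le i\le q,\ 0\le l\le\ell_i-\sigma_j\}
\end{equation}
such that the $t^k\psi_j$, $0\le k<\sigma_j$, form a basis of $\cT$.
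\end{lemma}

\begin{IEEEproof}
Take $\psi_j=0$ when $\sigma_j=0$, and order the other $\sigma_j$
decreasingly. Split $\cT$ into Jordan chains with generators $\beta_m$ and
lengths $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. The $g_i$ with
$\ell_i=\lambda$ span $\cT$ modulo $\ker t^{\lambda-1}$, so the generators of
the chains of length $\lambda$ can be chosen among them. Since
$\delta-\delta_k=\sum_m\min(\lambda_m,k)$, conjugation of partitions turns
\eqref{eq:dom} into
\begin{equation}\label{eq:partial}
\lambda_1+\dots+\lambda_l\ge\sigma_1+\dots+\sigma_l\quad\text{for all }l,
\end{equation}
where both lists are padded with zeros.

We first construct a basis without regard to \eqref{eq:allowed}. Let $m$ be
the last index with $\lambda_m\ge\sigma_1$. Put $\psi_1^0=\beta_m$ if
$\lambda_m=\sigma_1$, and otherwise
\[
\psi_1^0=t^{\lambda_m-\sigma_1}\beta_m+\beta_{m+1},
\]
with $\beta_{m+1}=0$ if there is no such chain. This vector generates an
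invariant subspace of dimension $\sigma_1$. In the quotient, chains $m$ and
$m+1$ are replaced by a single chain of length
$\lambda_m+\lambda_{m+1}-\sigma_1$. It is generated by $\beta_{m+1}$ in the
first case and by $\beta_m$ in the second. The list of lengths stays ordered,
and no surviving generator has a longer chain than before.

The new list satisfies \eqref{eq:partial} with respect to
$\sigma_2,\sigma_3,\dots$. For $l<m$, each of its first $l$ terms is at least
$\sigma_1$. For $l\ge m$, subtract $\sigma_1$ from both sides of
\eqref{eq:partial} at $l+1$. By induction, we obtain a basis $t^k\psi_j^0$,
$0\le k<\sigma_j$, of $\cT$ in which
\[
\psi_j^0=t^{l_j}\beta_{m(j)}+\beta_{m'(j)},\qquad
0\le l_j\le\lambda_{m(j)}-\sigma_j ,
\]
and the second term is present only if $\sigma_j<\lambda$.

The $g_i$ span $\cT$ modulo $t\cT$. Choose $b_m\in\spn\{g_i\}$ with
$b_m-\beta_m\in t\cT$, taking $b_m=\beta_m$ when $\lambda_m=\lambda$. For
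$\varepsilon\ne0$, put
\[
\psi_j=\varepsilon^{-l_j}t^{l_j}b_{m(j)}+b_{m'(j)},
\]
with the second term present only when it is present in $\psi_j^0$. These
vectors satisfy \eqref{eq:allowed}. Let $S_\varepsilon$ be the invertible map
that multiplies $t^k\beta_m$ by $\varepsilon^k$. Then
$S_\varepsilon t=\varepsilon tS_\varepsilon$, and
$S_\varepsilon b_m\to\beta_m$ as $\varepsilon\to0$. Hence
$\varepsilon^{-k}S_\varepsilon t^k\psi_j\to t^k\psi_j^0$, so the $t^k\psi_j$
form a basis for all small $\varepsilon\ne0$.
\end{IEEEproof}

\begin{theorem}\label{thm:close}
Under Assumption~\ref{as:obs}, conditions (a), (b) and
\begin{equation}\label{eq:rank}
\delta-\delta_k\le\sum_{j=1}^s\min(\kappa_j,k)\quad\text{for all }k\ge1
\end{equation}
are necessary for an exact gain with delays $d$. If \eqref{eq:spread} holds,
they are also sufficient.
\end{theorem}

\begin{IEEEproof}
Suppose that (a)--(c) hold. The classes $t^l[v_j]$ with $l<\min(\sigma_j,k)$
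span $\cT/t^k\cT$, so \eqref{eq:dom} holds. By Lemma~\ref{lem:par}, the entry
$\Omega_{ij}$ is proper and equals $z^{\sigma_j-\kappa_i}$ times a polynomial.
It is therefore zero if $\sigma_j>\kappa_i$. Since $\det\Omega\ne0$, the $v_j$
can be ordered so that $\sigma_j\le\kappa_j$. This gives \eqref{eq:rank}.

Conversely, assume (a), (b), \eqref{eq:spread} and \eqref{eq:rank}. The index
of $t$ on $\cT$ is $\lambda=\max_i(r_i-\nu_i)$, and \eqref{eq:spread} says
that
\begin{equation}\label{eq:lam}
\lambda-1\le r_i\quad\text{for all } i .
\end{equation}
For large $k$, \eqref{eq:rank} gives $\delta\le\sum_j\kappa_j$. Among the
pairs $(j,l)$ with $1\le l\le\kappa_j$, select $\delta$ pairs with the
smallest values of $l$. Let $\sigma_j\le\kappa_j$ count the selected pairs
with first entry $j$. Then
\[
\textstyle\sum_j\min(\sigma_j,k)=\min\big(\delta,\sum_j\min(\kappa_j,k)\big),
\]
so \eqref{eq:dom} holds. Taking $k=\lambda$ shows that $\sigma_j\le\lambda$.

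By Lemma~\ref{lem:par}, there are $\mu_j\in\cM$ and $o_j\in\cO^p$ with
$K\mu_j=z^{\kappa_j-\sigma_j}\ve_j$ and $\bar Ko_j=\ve_j$. Then
$\bar K(z^{\sigma_j}\mu_j-o_j)=0$, so $z^{\sigma_j}\mu_j-o_j=Gh$ for a
rational $h$. Split $h=z^{\sigma_j}h^++h^-$ with $h^+$ polynomial and
$\deg h^-\le\sigma_j-1$. By \eqref{eq:lam}, $Gh^-\in\Lambda$. Hence
\[
v_j^0=z^{\sigma_j}(\mu_j-Gh^+)=o_j+Gh^-
\]
lies in $\Lambda\cap z^{\sigma_j}\cM$, and $\bar Kv_j^0=\ve_j$. If $\cT=0$,
these vectors already satisfy (c).

Otherwise, take $\psi_j$ from Lemma~\ref{lem:chain}. We have $\ell_i\le r_i$
for all $i$, by \eqref{eq:lam} and because $\ell_i=\lambda$ implies
$r_i=\lambda+\nu_i$. Each $t^lg_i$ in \eqref{eq:allowed} is thus the class of
$z^{r_i-l}G_i$ with $\sigma_j\le r_i-l\le r_i$. Consequently $\psi_j=[v_j^1]$
for some $v_j^1\in\Lambda\cap z^{\sigma_j}\cM$ with $\bar Kv_j^1=0$. For small
$\varepsilon\neq0$, the vectors $v_j=v_j^1+\varepsilon v_j^0$ retain the basis
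property and give $\Omega=\varepsilon I$. This proves (c).
\end{IEEEproof}

\begin{remark}
The left side of \eqref{eq:rank} measures what has to be stored, and the right
side the storage that the redundant sensors make available. Inequalities of
this type govern the structure at infinity under nonregular feedback
\cite{loiseau}. The point of Theorem~\ref{thm:close} is that, under
\eqref{eq:spread}, they also suffice for a diagonal response and a nilpotent
observer together.
\end{remark}

\begin{corollary}\label{cor:two}
Let Assumption~\ref{as:obs} and (a) hold, with $p$ arbitrary. If $q=1$, an
exact gain exists. If $q=2$, an exact gain exists for some delays if and only
if $\rho_1-\nu_1\le\sum_j\kappa_j$. In both cases it can be chosen with the
least possible delays $d_i=\rho_i+1$.
\end{corollary}

\begin{IEEEproof}
The space $\cT$ grows with $d$. By \eqref{eq:ker}, if \eqref{eq:rank} holds
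for some delays satisfying (b), it holds for the least ones. So let
$r_i=\rho_i$. If $q=1$, then $\rho_1=\nu_1$ and $\cT=0$, and
Theorem~\ref{thm:close} applies.

Let $q=2$. If $G_1h_1+G_2h_2$ is proper and one term has positive degree, the
other has the same degree. Hence $\rho_1-\nu_1=\rho_2-\nu_2=\lambda$, which
implies \eqref{eq:spread}. If $\lambda>0$, an $h$ attaining $\rho_1$ also
attains $\rho_2$, so $g_2$ is $g_1$ times a unit of $\cO$. Thus $\cT$ is a
single chain of length $\lambda$. Then $\delta-\delta_k=\min(\lambda,k)$, and
\eqref{eq:rank} reduces to $\lambda\le\sum_j\kappa_j$.
\end{IEEEproof}

\subsection{One Redundant Sensor}
For $s=1$, no restriction on the delays is needed.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{as:obs} hold.

(1) If $p=q+1$, an exact gain with delays $d$ exists if and only if (a) and
(b) hold and the linear conditions
\begin{equation}\label{eq:one}
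K\eta-\Xi\xi=z^{\kappa_1-\delta},\qquad z^\delta(\eta+Q\xi)\in\Lambda
\end{equation}
have a solution $(\xi,\eta)\in\R^n\times\R^p$ with $\eta\ne0$.

(2) For any $p$, the delays of an exact gain satisfy $d_i=\rho_i+1$ for all
but at most $s$ indices $i$.
\end{theorem}

\begin{IEEEproof}
(1) In (c) we must have $\sigma_1=\delta$, and we may scale $v_1$ so that
$\bar Kv_1=1$. Since $t^\delta\cT=0$, the vector $t^\delta v_1\in\cM$ is
proper, so it equals $\eta+Q\xi$ for constant $\eta$ and $\xi$. The conditions
$\bar Kv_1=1$ and $v_1\in\Lambda$ are then exactly \eqref{eq:one}. If
$\delta\ge1$, the classes $t^k[v_1]$, $k<\delta$, are independent if and only
if $t^{\delta-1}[v_1]=[z\eta]$ is nonzero. If $\delta=0$, then $\eta\neq0$
follows from $\bar K(\infty)\eta=1$.

(2) By Lemma~\ref{lem:par}, the values at infinity of the proper vectors $Gh$
fill the $q$-dimensional space $\ker\bar K(\infty)$. Multiplying
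\eqref{eq:left} by such an $h$ gives $L_2(Gh)(\infty)=(\Phi^{-1}h)(\infty)$.
If $r_i>\rho_i$, the $i$th entry on the right is zero, so the $i$th row of
$L_2$ annihilates $\ker\bar K(\infty)$. The rows of $L_2$ are independent, so
at most $p-q$ of them do this.
\end{IEEEproof}

\subsection{Error Characteristics}
The same construction allows a separate bandwidth in each channel.

\begin{corollary}\label{cor:band}
Let Assumption~\ref{as:obs} hold, and suppose that an exact gain with delays
$d$ exists. For any $\omega_1,\dots,\omega_q\in[0,1)$, some gain places $d_i$
eigenvalues of $A-LC$ at $\omega_i$ and the rest at the origin, and makes the
transfer matrix from $\Delta f(k)=f(k+1)-f(k)$ to $f-\hat f$ equal to
\[
\diag\Big(\sum_{l=1}^{d_i}\frac{(1-\omega_i)^{l-1}}{(z-\omega_i)^l}\Big).
\]
\end{corollary}

\begin{IEEEproof}
Use $a_i=(z-\omega_i)^{d_i}$ in the sufficiency proof of
Theorem~\ref{thm:main}. The eigenvalues follow from \eqref{eq:final}. The
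transfer matrix is $(I-T_L)/(z-1)$, which is the stated geometric sum.
\end{IEEEproof}

Each channel thus has the error kernel of \cite[Theorem~2]{chen2022}, with
$d_i$ in place of $n+1$.

\subsection{A Numerical Example}
Write $x^+$ for $x(k+1)$, and consider
\begin{gather*}
x_1^+=x_2+f_1,\quad x_2^+=f_2,\quad x_3^+=x_2,\\
x_4^+=x_3,\quad x_5^+=x_4,\quad y=[x_1,x_4,x_5]^T .
\end{gather*}
This plant has no invariant zeros, and $G_1=[t,0,0]^T$,
$G_2=[t^2,t^3,t^4]^T$. If $y$ is replaced by any two linear combinations of
its entries, then either $G_1$ becomes zero or the two columns keep the same
leading coefficient. By Remark~\ref{rem:square}, none of these square plants
has an exact gain.

With all three sensors, $\nu=(1,2)$, $\rho=(2,3)$, $K=[0,-1,z]$ and
$\kappa_1=1$. By Corollary~\ref{cor:two}, the delays $d=(3,4)$ are attainable.
Here $\cT$ is spanned by $[z\ve_1]$, and $v_1=[z,0,1]^T$ satisfies (c) with
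$\sigma_1=1$. Equations \eqref{eq:R} and \eqref{eq:gain} give
\[
L_1=\begin{bmatrix}0&0&-1\\0&1&0\\0&1&0\\0&1&0\\1&1&1\end{bmatrix},\qquad
L_2=\begin{bmatrix}0&-1&-1\\0&1&0\end{bmatrix}.
\]
Iterating \eqref{eq:err} confirms exactness. With all entries evaluated at
time $k$, we obtain
\[
\begin{array}{c|c|c}
l&\hat f_1(k+l)&\hat f_2(k+l)\\ \hline
1&\hat f_1-e_4-e_5&\hat f_2+e_4\\
2&\hat f_1+e_1-e_3&\hat f_2+e_3\\
3&f_1&\hat f_2+e_2\\
4& &f_2
\end{array}
\]

\section{GMB-ESO with Two Redundant Sensors}
\label{sec:hard}
This section shows that the bounds of one redundant sensor and two steps of
delay difference are sharp. Recall that $\exists\R$ is the class of problems
that reduce in polynomial time to deciding an existential sentence about
polynomial equations and inequalities over $\R$. It contains NP, and deciding
whether a system of quadratic equations with integer coefficients has a real
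solution is $\exists\R$-complete \cite{schaefer}. After homogenization, such a
system reads
\begin{equation}\label{eq:quad}
\gamma\in\R^m,\quad \gamma_m=1,\quad \gamma^TJ_l\gamma=0\ \text{ for all } l,
\end{equation}
with integer matrices $J_l$.

\subsection{An Algebraic Problem behind Condition (c)}
\begin{lemma}\label{lem:pair}
From \eqref{eq:quad} one can compute, in polynomial time, vectors
$c_{ik}\in\mathbb Z^2$, $1\le i\le N$, $0\le k\le M$, with the following
property. The space
\[
\cS=\Big\{\sum_{k=0}^M\alpha_kt^k\in\R[t]^2:\
\sum_{k=0}^Mc_{ik}^T\alpha_k=0\ \text{for all }i\Big\}
\]
contains the two columns of a matrix $\Omega$ with nonzero constant
determinant if and only if \eqref{eq:quad} is solvable.
\end{lemma}

\begin{IEEEproof}
Put $\tau=m+1$ and $M=3\tau^2+\tau m+m$. Let $\cS$ consist of the vectors
\[
\begin{bmatrix}
\gamma_m+\sum_j\beta_jt^{2\tau^2+\tau j}+\sum_{i,j}Y_{ij}t^{3\tau^2+\tau j+i}\\[2pt]
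\beta_m+\sum_i\gamma_it^{\tau^2+i}
\end{bmatrix},
\]
where $\gamma,\beta\in\R^m$ are arbitrary and $Y$ is a symmetric $m\times m$
matrix with $\tr(J_lY)=0$ for all $l$. The exponents in each row are distinct,
so $\cS$ is described by polynomially many integer linear equations.

If $\gamma$ solves \eqref{eq:quad}, give the two columns the parameters
$(\gamma,0,\gamma\gamma^T)$ and $(0,\gamma,0)$. Then $\Omega_{22}=1$ and
$\Omega_{11}=1+\Omega_{12}\Omega_{21}$, so $\det\Omega=1$.

Conversely, let $\det\Omega$ be a nonzero constant. By constant column
operations, we may assume $\Omega=I$ at $t=0$, so $\det\Omega=1$. Modulo
$t^{2\tau^2}$, the first row of $\Omega$ is $[1,0]$, and hence
$\Omega_{22}\equiv1$. Its degree in $t$ is below $2\tau^2$, so
$\Omega_{22}=1$. Thus
\begin{equation}\label{eq:prod}
\Omega_{11}-1=\Omega_{12}\Omega_{21}.
\end{equation}
Let $\gamma$ and $Y$ be parameters of the first column, and $\beta$ of the
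second. The normalization gives $\gamma_m=\beta_m=1$, and
$\Omega_{21}=\sum_i\gamma_it^{\tau^2+i}$ has degree $\tau^2+m$ in $t$. By
\eqref{eq:prod}, the degree of $\Omega_{12}$ in $t$ is at most
$2\tau^2+\tau m<3\tau^2$. Therefore
$\Omega_{12}=\sum_j\beta_jt^{2\tau^2+\tau j}$, and comparing coefficients in
\eqref{eq:prod} gives $Y=\gamma\beta^T$. Since $Y$ is symmetric and
$\gamma_m=\beta_m=1$, we get $\beta=\gamma$. Hence
$\gamma^TJ_l\gamma=\tr(J_lY)=0$ for all $l$.
\end{IEEEproof}

\subsection{Building the Problem into a Plant}
\begin{theorem}\label{thm:hard}
Consider observable plants \eqref{eq:plant} with rational entries, and fix
bounds $s_0,D_0\in\{0,1,2,\dots,\infty\}$.

(1) For plants with $p-q\le s_0$ and prescribed delays with
$\max_id_i-\min_id_i\le D_0$, the existence of an exact gain is decidable in
polynomial time if $s_0\le1$ or $D_0\le2$. Otherwise it is
$\exists\R$-complete.

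(2) For plants with $p-q\le s_0$, the existence of an exact gain with some
delays is decidable in polynomial time if $s_0\le1$. Otherwise it is
$\exists\R$-complete.

Both hardness statements hold for plants with no invariant zeros.
\end{theorem}

\begin{IEEEproof}
\emph{Polynomial cases.} Reject if $\rank G<q$ or $\sum_id_i>n+q$. The left
null vectors of $\Sigma$ of degree at most $k$ solve a linear system of
polynomial size. Going through $k=0,\dots,n+q$ and keeping vectors whose
leading coefficients are independent of those already kept yields $[\Xi,K]$.
Choose a constant $W$ with $\bar K(\infty)W=I$. Then \eqref{eq:zeta} gives
$\zeta$, which decides (a).

In the definition of $\rho_i$, it suffices to take polynomial $h$ of degree at
most $n$, so (b) is decided by linear algebra. The same is true of
\eqref{eq:one} and of \eqref{eq:rank}, where only $k\le n$ matters. Now apply
Theorem~\ref{thm:close}, Remark~\ref{rem:square} or Theorem~\ref{thm:one}(1).
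If $s\le1$ and the delays are free, Theorem~\ref{thm:one}(2) leaves at most
$1+qn$ delay vectors to test.

\emph{Membership in $\exists\R$.} By Lemma~\ref{lem:nil}, we ask for an $L$
with $(A-LC)^{n+q}=0$ such that the first $n+q$ Markov parameters of $T_L$ are
those of $\diag(z^{-d_i})$, where $d_i\le n+q$. With the entries of the powers
of $A-LC$ as further unknowns, this is a system of polynomial size. Free
delays add, for each row of $T_L$, a disjunction over the values of $d_i$.

\emph{Hardness.} Take $c_{ik}$ from Lemma~\ref{lem:pair}. The plant consists
of three parts. The first is an undisturbed register with states
$\theta_0,\dots,\theta_{M+2}\in\R^2$:
\[
\theta_k^+=\theta_{k+1}\ \ (k\le M+1),\quad \theta_{M+2}^+=0,\quad
y_\theta=\theta_0 .
\]
The second consists of $N$ scalar channels
\[
\chi_i^+=f_i,\qquad y_i=\chi_i+\sum_{k=0}^Mc_{ik}^T\theta_{k+1}.
\]
The third consists of two pairs of channels, $j=1,2$,
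\[
y_j'=t\,(f_j'+f_j''),\qquad y_j''=t^4f_j'',
\]
each pair realized by delay lines of lengths one and four. Thus $q=N+4$ and
$p=q+2$. Let $\ve_i$ and $\ve_j'$ be the unit vectors of the outputs $y_i$ and
$y_j'$.

In a null vector of $\Sigma(z)$ we have $\theta_0=0$ and
$\theta_{k+1}=z\theta_k$, so the register is zero. Then $\chi_i=0$ and
$f_i=z\chi_i=0$. In the same way the delay lines vanish, and
$f_j''=f_j'+f_j''=0$. Hence the plant is observable and has no invariant
zeros.

The inherent delays are $1$ for $f_i$ and $4$ for $f_j'$ and $f_j''$. The
latter are attained by $h_j''=-h_j'=z^4$. A row that annihilates $G$ involves
only $y_\theta$, and its product with $Q$ is polynomial exactly when it is
divisible by $z^{M+3}$. So we may take $\kappa_1=\kappa_2=M+3$ and
$\bar Kv=v_\theta$, the register component of $v$.

We use one fact about free responses. If a state $x$ has
$\theta_0=\theta_1=0$ and $\theta_{k+2}=\alpha_k$ for $0\le k\le M$, then
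\begin{equation}\label{eq:free}
\begin{aligned}
(Qx)_\theta&=t^3\textstyle\sum_k\alpha_kt^k,\\
(Qx)_i&\in t\,(C_0x)_i+t^2\textstyle\sum_kc_{ik}^T\alpha_k+t^3\cO .
\end{aligned}
\end{equation}

Suppose first that \eqref{eq:quad} is solvable, and take $\Omega$ from
Lemma~\ref{lem:pair}. Assign the delay $2$ to each $f_i$ and the delay $5$ to
each $f_j'$ and $f_j''$. Then (a) and (b) hold, and $\cT$ has the basis
\begin{equation}\label{eq:six}
[z^k\ve_j'],\qquad k=1,2,3,\quad j=1,2 .
\end{equation}
Let $x^{(j)}$ be a state as in \eqref{eq:free}, where the $\alpha_k$ are the
coefficients of the $j$th column of $\Omega$, the delay lines are empty, and
the $\chi_i$ are chosen to make $(C_0x^{(j)})_i=0$. Then $z^3Qx^{(j)}$ is
proper. The vectors $v_j=z^3(\ve_j'+Qx^{(j)})$ lie in $\Lambda\cap z^3\cM$,
with $[v_j]=[z^3\ve_j']$ and $\bar K[v_1,v_2]=\Omega$. By
Theorem~\ref{thm:main}, an exact gain with these delays exists.

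Suppose conversely that an exact gain exists with any delays, and take $v_j$
and $\sigma_j$ from (c). By (b), $\cT$ contains the six classes
\eqref{eq:six}. As in the proof of Theorem~\ref{thm:close}, (c) implies
\eqref{eq:dom}, that is,
\[
\dim\ker(t^k|_{\cT})\le\min(\sigma_1,k)+\min(\sigma_2,k).
\]
For $k=3$, this gives $\sigma_1,\sigma_2\ge3$. For $k=1$, it shows that
$[z\ve_i]\notin\cT$, so each $f_i$ has delay $2$. Hence all vectors in
$\Lambda$ have proper components at the outputs $y_i$ and $y_\theta$.

Since $\sigma_j\ge3$, the vector $t^3v_j$ lies in $\cM$, so it is a polynomial
vector plus $Qx$ for some state $x$. Its components at $y_i$ and $y_\theta$
lie in $t^3\cO$, so they agree with those of $Qx$, and $\theta_0=\theta_1=0$.
By \eqref{eq:free}, $(v_j)_\theta=\sum_k\alpha_kt^k$ with
$\sum_kc_{ik}^T\alpha_k=0$ for all $i$. Thus both columns of
$\Omega=\bar K[v_1,v_2]$ lie in $\cS$. By (c) and Lemma~\ref{lem:pair},
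\eqref{eq:quad} is solvable.

The plant is constructed in polynomial time, it has $p-q=2$, and the delays
$2$ and $5$ differ by three. This proves both hardness statements.
\end{IEEEproof}

\begin{remark}
The proofs in Sections~\ref{sec:eso} and~\ref{sec:exact} use only operations
in the field generated by the data, with $\varepsilon$ chosen rational. In the
polynomial cases of Theorem~\ref{thm:hard}, a rational exact gain therefore
exists whenever a real one does. For the plant just constructed, a rational
exact gain would give a rational solution of \eqref{eq:quad}. The equations
$\gamma_1^2=2\gamma_2^2$, $\gamma_2=1$ thus produce an integer plant that has
exact gains, none of them rational.
\end{remark}

\section{Concluding Remarks}
\label{sec:end}
For a SISO plant, the absence of invariant zeros lets a deadbeat GMB-ESO match
a delayed UIO. Theorem~\ref{thm:main} identifies what more is needed for an
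observable multivariable plant: the redundant sensors must provide chains of
observer states that hold the early traces of the disturbances, and using these
chains must leave no eigenvalue away from the origin.

Theorem~\ref{thm:close} turns this requirement into rank inequalities when the
delays differ by at most two, and Theorem~\ref{thm:one} turns it into linear
equations when there is one redundant sensor. Whenever an exact gain exists,
Corollary~\ref{cor:band} provides bandwidth tuning channel by channel.
Theorem~\ref{thm:hard} shows that, unless $\mathrm{P}=\exists\R$, no
polynomial-time test covers all plants with two redundant sensors and a delay
difference of three. All of these results concern constant gains and
noise-free measurements.

\end{document}
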